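# Gauge Flow Matching from the Law of Cosines: A Short Proof over Convex Sets and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge flow matching (GFM) generates samples in a compact convex set by running a reflected flow in the unit ball and then rescaling along rays. Its main guarantee is that the rescaling is bi-Lipschitz and that the output is feasible and close to the data in Wasserstein distance. The existing proof differentiates a nonsmooth map, imports an error bound for reflected flows, and relies on well-posedness of the target flow. This note gives a self-contained proof with none of these steps. Each Lipschitz bound takes one application of the law of cosines. The Wasserstein bound follows by comparing the sampler directly with the straight training segments. All three constants are smaller than in the original statement, and the data distribution is arbitrary.

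## 1 Introduction

Many generative tasks require every sample to lie in a prescribed set. The paper *Gauge Flow Matching* (Anonymous), cited below as [GFM], treats compact convex sets by moving the problem to the unit ball, using a generalization of the gauge mapping of Tabas & Zhang (2022).

We take its main theorem to be the guarantee for this construction: feasibility, the bi-Lipschitz bounds (its Prop. 4.1), and the Wasserstein bound (its Prop. 5.2). Theorem 3.1 states all three in a stronger form. The contributions are as follows.

▷ In Sec. 4, we obtain both Lipschitz bounds from one identity, with no derivatives and no case distinctions. The key step is to exchange the radii of the two points being compared.

▷ In Sec. 5, we obtain the Wasserstein bound without constructing a flow for the target velocity. The regularity assumptions on the data are then unnecessary.

▷ In Sec. 6, we show that the same proof covers every star-convex set whose gauge mapping is bi-Lipschitz.

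Complete proofs are in Appendices A–C.

## 2 Related Work

Table 1 lists what the closest arguments require.

**Jacobian Estimates:** [GFM] bounds the Jacobians of the gauge mapping and its inverse. These exist only almost everywhere, so a further step is needed to reach a bound for all pairs of points. Kalaj, Vuorinen & Wang (2012, Sec. 4) and Licht (2024, Sec. 2.4) compute the singular values of these Jacobians for star-shaped domains. Their formulas give finer information than our bounds, and we claim no record for the constants.

**Two-point Estimates:** Lipschitz bounds for the radial parametrization of the boundary go back to Toranzos (1967) and Vrećica (1981). The closest work to ours is Licht (2024). His Lemma 2.5 applies the same form of the law of cosines to boundary points. His Theorem 2.10 bounds the Lipschitz constant of the *norm* of the gauge mapping, using trigonometry in narrow cones and a covering argument. Ritoré & Vernadakis (2013, Lemma 3.1 and Cor. 3.9) use product and quotient rules for Lipschitz functions. They treat the radial function on the sphere and then a modified radial map, with a constant quartic in the ratio of the radii.

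**Wasserstein Bounds:** [GFM] cites the bound of Xie et al. (2024). That bound is modeled on Albergo & Vanden-Eijnden (2023, Prop. 3), who run the exact and learned flows from a common point. For well-posedness of the exact flow, [GFM] verifies the regularity conditions of Wan et al. (2024), whose results assume a Gaussian prior.

We instead differentiate the Wasserstein distance along an optimal coupling. This idea is standard (Ambrosio, Gigli & Savaré, 2008, Sec. 8.4). It has been used for projected velocities (Carrillo, Slepčev & Wu, 2014) and for score-based models (Kwon, Fan & Lee, 2022). For straight training segments, the formula we need has a direct proof that avoids continuity equations.

Table 1: Ingredients of the closest arguments.

| Bound | Argument | Ingredients |
|---|---|---|
| Bi-Lipschitz | [GFM] | A.e. differentiability, two Jacobians, passage to global bounds |
| Bi-Lipschitz | Kalaj et al.; Licht | Angle estimates, singular values of Jacobians |
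| Bi-Lipschitz | Ritoré & Vernadakis | Modified map, repeated product and quotient rules |
| Bi-Lipschitz | **This note** | **Law of cosines** |
| Wasserstein | [GFM], via Xie et al. | Regular data, well-posed target flow, Grönwall's inequality |
| Wasserstein | **This note** | **Optimal coupling, Grönwall's inequality** |

In summary, the tools used here are classical. Our contribution is a shorter route from them to the theorem.

## 3 Problem Statement

Let $\mathcal B$ be the closed Euclidean unit ball in $\mathbb R^n$. Let $\mathcal C$ be compact and convex, translated so that the chosen interior point is $0$. Its inner and outer radii about $0$ satisfy $r_{\rm i}\mathcal B\subseteq\mathcal C\subseteq r_{\rm o}\mathcal B$. Let $\Phi$ be the gauge mapping (Def. 4.1), and let $p_{\rm data}$ be any probability measure on $\mathcal C$.

**Training.** Let $z_0\sim q_0$, where $q_0$ is any prior on $\mathcal B$, and let $z_1\sim\Phi^{-1}_\#p_{\rm data}$. Their joint law is arbitrary. The training segment and the target velocity are

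$$z_t=(1-t)z_0+tz_1\in\mathcal B,\qquad u(z,t)=\mathbb E[z_1-z_0\mid z_t=z].\tag{1}$$

The learned field $v_\theta:\mathcal B\times[0,1]\to\mathbb R^n$ is bounded, Borel, and $\mathrm L_\theta$-Lipschitz in its first argument. Its error is

$$\epsilon_\theta^2=\int_0^1\delta(t)^2\,\mathrm dt,\qquad \delta(t)^2=\mathbb E\|v_\theta(z_t,t)-u(z_t,t)\|^2 .$$

**Generation.** The sampler is a continuous random path $y$ in $\mathcal B$ that solves the reflected equation

$$\mathrm dy_t=v_\theta(y_t,t)\,\mathrm dt-y_t\,\mathrm d\ell_t,\qquad y_0\sim q_0.\tag{2}$$

Here $\ell$ is continuous and nondecreasing, and it increases only when $\|y_t\|=1$. Thus $-y_t\,\mathrm d\ell_t$ is the inward normal reflection term. The output $\Phi(y_1)$ has law $p_\theta^{gr}$.

**Theorem 3.1** (Guarantee for GFM)**.** *The map $\Phi$ is a bijection from $\mathcal B$ onto $\mathcal C$, so every output is feasible. Moreover,*

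$$\mathrm L_\Phi\le\sqrt{r_{\rm o}^2+r_{\rm o}^4/r_{\rm i}^2},\qquad \mathrm L_{\Phi^{-1}}\le\frac{\sqrt2}{r_{\rm i}},\qquad \mathcal W_2(p_{\rm data},p_\theta^{gr})\le \mathrm L_\Phi\,\mathrm e^{\mathrm L_\theta}\epsilon_\theta .$$

The corresponding bounds in [GFM] are $2r_{\rm o}+r_{\rm o}^2/r_{\rm i}$, $2/r_{\rm i}$, and $\mathrm L_\Phi\mathrm e^{1/2+\mathrm L_\theta}\epsilon_\theta$. Each follows at once. The theorem is the combination of Props. 4.1 and 5.1 below.

## 4 Gauge Mapping over Convex Sets

**Definition 4.1** (Gauge mapping)**.** The gauge of $\mathcal C$ is $\gamma(x)=\inf\{\lambda>0:x\in\lambda\mathcal C\}$. For a unit vector $a$ and $s\ge0$, set

$$\Phi(sa)=\frac{s}{\gamma(a)}\,a,\qquad \Phi^{-1}(sa)=s\gamma(a)\,a.\tag{3}$$

This is the mapping of [GFM] in polar form. Directly from the definition, $\gamma$ is positively homogeneous, $\mathcal C=\{\gamma\le1\}$, and $1/r_{\rm o}\le\gamma(a)\le1/r_{\rm i}$ for unit vectors $a$.

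**Proposition 4.1** (Bi-Lipschitz Bounds)**.** *The map $\Phi$ sends $\mathcal B$ bijectively onto $\mathcal C$, with $\mathrm L_\Phi^2\le r_{\rm o}^2+r_{\rm o}^4/r_{\rm i}^2$ and $\mathrm L_{\Phi^{-1}}^2\le2/r_{\rm i}^2$.*

The law of cosines splits a squared distance into a radial part and an angular part. Both maps multiply the angular part by a bounded factor. For $\Phi^{-1}$, the radial part comes from a difference of gauges at the two given points. For $\Phi$, it comes from a difference of gauges at the points *with their radii exchanged*, and this exchange preserves their distance. Appendix A gives the proof.

**Remark 1** (Origin of the Ingredients)**.** The invariance under exchange of radii is the classical symmetry lemma (Axler, Bourdon & Ramey, 2001, Ch. 1). The bound on the angular part appears in Luukkainen & Väisälä (1977, Lemma 2.12). We have not seen the exchange applied to the gauge. It replaces the trigonometry in Licht's Theorem 2.10.

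## 5 Performance Analysis of GFM

**Proposition 5.1** (Wasserstein Bound)**.** *For every solution of (2),*

$$\mathcal W_2(p_{\rm data},p_\theta^{gr})\le \mathrm L_\Phi\int_0^1\mathrm e^{\mathrm L_\theta(1-t)}\delta(t)\,\mathrm dt\le \mathrm L_\Phi\,\mathrm e^{\mathrm L_\theta}\epsilon_\theta .$$

At a given time, we couple the sampler optimally with a point on a training segment and let both move. The segment has conditional mean velocity $u$ by definition. Reflection never pushes the sampler away from a point of the ball. So only the difference between $v_\theta$ and $u$ can increase the mean squared distance. Appendix B gives the proof.

**Remark 2** (Comparison to Coupling the Flows)**.** If a flow of $u$ is already available, running both flows from a common point is also a short argument. The saving here is that this flow never has to be constructed. In particular, Prop. 5.1 of [GFM] and the well-posedness theory behind it are not needed.

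## 6 Gauge Mapping beyond Convex Sets

Definition 4.1 makes sense for any compact set $\mathcal C$ that is star-convex about an interior point $0$.

**Proposition 6.1** (Star-convex Sets)**.** *If $\mathcal C$ is star-convex about every point of $r\mathcal B$ for some $r>0$, then Theorem 3.1 holds with $r$ in place of $r_{\rm i}$. If there is no such $r$, then $\Phi^{-1}$ is not Lipschitz.*

The underlying criterion for a Lipschitz gauge is known (Licht, 2024, Thm. 2.10; Lin, 2026, Lemma 5.3). The second case does occur. The planar $\ell_{1/2}$ ball has $\gamma(1,h)=(1+\sqrt{|h|})^2$, so $\|\Phi^{-1}\|=\gamma$ is not Lipschitz.

## 7 Conclusion and Limitations

The guarantee for GFM follows from the law of cosines and one differential inequality. Three limitations remain. (i) As in [GFM], the Wasserstein bound concerns the continuous-time sampler. (ii) The constants are not claimed to be optimal. (iii) We do not revisit the operation counts in Prop. 5.3 of [GFM] or its construction on manifolds.

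## References

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

Anonymous. Gauge flow matching: Efficient constrained generative modeling over general convex set and beyond. Manuscript under review. [GFM]

S. Axler, P. Bourdon, and W. Ramey. *Harmonic Function Theory*, 2nd ed. Springer, 2001.

J. A. Carrillo, D. Slepčev, and L. Wu. Nonlocal-interaction equations on uniformly prox-regular sets. arXiv:1405.1111, 2014.

D. Kalaj, M. Vuorinen, and G. Wang. On quasi-inversions. arXiv:1212.0721, 2012.

D. Kwon, Y. Fan, and K. Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. arXiv:2212.06359, 2022.

M. W. Licht. On the geometry of star domains and the spectra of Hodge–Laplace operators. arXiv:2411.01655, 2024.

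Y. Lin. Fixed and periodic shapes of bi-dual intersection operators with integer indices. arXiv:2611.23812, 2026.

J. Luukkainen and J. Väisälä. Elements of Lipschitz topology. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 3, 1977.

M. Ritoré and E. Vernadakis. Isoperimetric inequalities in Euclidean convex bodies. arXiv:1302.4588, 2013.

D. Tabas and B. Zhang. Computationally efficient safe reinforcement learning for power systems. *American Control Conference*, 2022.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 9, 1979.

F. A. Toranzos. Radial functions of convex and star-shaped bodies. *Amer. Math. Monthly*, 74, 1967.

S. Vrećica. A note on starshaped sets. *Publ. Inst. Math. (Beograd)*, 29, 1981.

Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

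T. Xie, Y. Zhu, L. Yu, T. Yang, Z. Cheng, S. Zhang, X. Zhang, and C. Zhang. Reflected flow matching. *ICML*, 2024. arXiv:2405.16577.

## A Proof of the Bi-Lipschitz Bounds in Prop. 4.1

*Proof.* The maps in (3) are mutually inverse on each ray, and $\gamma(\Phi(z))=\|z\|$. Hence $\Phi(\mathcal B)=\mathcal C$.

If $x\in\lambda\mathcal C$ and $\mu=\|x'-x\|/r_{\rm i}$, convexity gives $x'\in\lambda\mathcal C+\mu r_{\rm i}\mathcal B\subseteq(\lambda+\mu)\mathcal C$. So $\gamma(x')\le\gamma(x)+\mu$, and by symmetry $\gamma$ is $(1/r_{\rm i})$-Lipschitz.

Write any two points as $sa$ and $tb$, with unit vectors $a,b$ and $s,t\ge0$. Their distance $D$ satisfies the law of cosines

$$D^2=\|sa-tb\|^2=(s-t)^2+st\|a-b\|^2.\tag{4}$$

Thus $st\|a-b\|^2\le D^2$. The right side of (4) is symmetric in $a$ and $b$, so also $\|sb-ta\|=D$. Now apply (4) to the images of the two points:

$$\|\Phi^{-1}(sa)-\Phi^{-1}(tb)\|^2=\big(\gamma(sa)-\gamma(tb)\big)^2+\gamma(a)\gamma(b)\,st\|a-b\|^2\le\frac{2}{r_{\rm i}^2}\,D^2,$$

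$$\|\Phi(sa)-\Phi(tb)\|^2=\left(\frac{\gamma(sb)-\gamma(ta)}{\gamma(a)\gamma(b)}\right)^2+\frac{st\|a-b\|^2}{\gamma(a)\gamma(b)}\le\left(\frac{r_{\rm o}^4}{r_{\rm i}^2}+r_{\rm o}^2\right)D^2.\qquad\square$$

## B Proof of the Wasserstein Bound in Prop. 5.1

Besides one-variable analysis and conditioning, we use two textbook facts: $\mathcal W_2$ is a metric on probability measures on a compact set, and the infimum over couplings that defines it is attained.

### B.1 Preliminary on Reflection

We first verify the usual monotonicity of normal reflection (cf. Tanaka, 1979). If $c\in\mathcal B$ and $\|y_\tau\|=1$, then $\langle y_\tau-c,y_\tau\rangle\ge0$. The chain rule applied to (2) therefore gives, for $s\le t$,

$$\|y_t-c\|^2-\|y_s-c\|^2\le2\int_s^t\langle y_\tau-c,\,v_\theta(y_\tau,\tau)\rangle\,\mathrm d\tau.\tag{5}$$

Put $M=\sup\|v_\theta\|$ and $m=\max_{\tau\in[s,t]}\|y_\tau-y_s\|$. Applying (5) with $c=y_s$, up to a time that attains $m$, gives $m^2\le2M(t-s)m$. So every path $y$ is $2M$-Lipschitz.

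Now differentiate (5) for $c$ in a countable dense subset of $\mathcal B$, and extend by continuity in $c$. Each path satisfies, for almost every $t$,

$$\langle y_t-c,\,\dot y_t\rangle\le\langle y_t-c,\,v_\theta(y_t,t)\rangle\qquad\text{for all }c\in\mathcal B.\tag{6}$$

### B.2 Proof of the Bound

*Proof.* Let $w(t)=\mathcal W_2(\operatorname{law}y_t,\operatorname{law}z_t)$. Then $w(0)=0$, and $w$ is Lipschitz because the paths $y$ and $z$ are uniformly Lipschitz. For almost every $t\in(0,1)$, the derivative $w'(t)$ exists and, by Fubini's theorem, (6) holds almost surely. Fix such a $t$.

Couple the two paths as follows. Draw $(y_t,z_t)$ from an optimal coupling. Then, independently, draw the path $y$ from its conditional law given $y_t$ and the segment $z$ from its conditional law given $z_t$. Each path keeps its own law, and (1) gives

$$\mathbb E[\dot z_t\mid y_t,z_t]=\mathbb E[z_1-z_0\mid z_t]=u(z_t,t).\tag{7}$$

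Under this coupling, $\mathbb E\|y_s-z_s\|^2\ge w(s)^2$ for all $s$, with equality at $s=t$. The left side is differentiable at $t$ by dominated convergence, so the two sides have the same derivative there. Hence

$$\begin{aligned}
w(t)\,w'(t)&=\mathbb E\langle y_t-z_t,\ \dot y_t-\dot z_t\rangle\\
&\le\mathbb E\langle y_t-z_t,\ v_\theta(y_t,t)-u(z_t,t)\rangle\\
&\le \mathrm L_\theta\,w(t)^2+w(t)\,\delta(t).
\end{aligned}$$

The second line uses (6) with $c=z_t$, together with (7). The third adds and subtracts $v_\theta(z_t,t)$ and applies the Cauchy–Schwarz inequality.

If $w(t)>0$, divide by $w(t)$. If $w(t)=0$, then $t$ minimizes $w$, so $w'(t)=0$. In both cases $w'(t)\le\mathrm L_\theta w(t)+\delta(t)$. Multiplying by $\mathrm e^{\mathrm L_\theta(1-t)}$ and integrating gives

$$w(1)\le\int_0^1\mathrm e^{\mathrm L_\theta(1-t)}\delta(t)\,\mathrm dt\le\mathrm e^{\mathrm L_\theta}\epsilon_\theta .$$

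Finally, $\Phi$ carries an optimal coupling of $z_1$ and $y_1$ to a coupling of $p_{\rm data}$ and $p_\theta^{gr}$. Therefore $\mathcal W_2(p_{\rm data},p_\theta^{gr})\le\mathrm L_\Phi\,w(1)$. $\square$

**Remark 3** (Other Target Fields)**.** The proof also applies to any absolutely continuous random path $z$ in $\mathcal B$ with the same endpoint laws and $\mathbb E\int_0^1\|\dot z_t\|^2\mathrm dt<\infty$, taking $u(z_t,t)=\mathbb E[\dot z_t\mid z_t]$. In that case $t\mapsto z_t$ is absolutely continuous and almost everywhere differentiable in $L^2$. So $w$ is absolutely continuous and the differentiation above remains valid. This covers the trajectories of any target field that transports $q_0$ to $\Phi^{-1}_\#p_{\rm data}$ within $\mathcal B$ and has $\epsilon_\theta<\infty$.

## C Proof of the Star-convex Extension in Prop. 6.1

*Proof.* The facts listed after Def. 4.1 hold for every compact set that is star-convex about an interior point $0$. Beyond these, convexity was used only for the inclusion $\lambda\mathcal C+\mu r_{\rm i}\mathcal B\subseteq(\lambda+\mu)\mathcal C$ in Appendix A. With $r$ in place of $r_{\rm i}$, this inclusion says exactly that $\mathcal C$ is star-convex about every point of $r\mathcal B$. This proves the first claim.

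Conversely, suppose that $\Phi^{-1}$ is $K$-Lipschitz on $\mathcal C$. By homogeneity, $\gamma=\|\Phi^{-1}\|$ is $K$-Lipschitz on $\mathbb R^n$. For $x\in\mathcal C$, $\|c\|\le1/K$ and $\lambda\in[0,1]$,

$$\gamma\big((1-\lambda)x+\lambda c\big)\le(1-\lambda)\gamma(x)+\lambda K\|c\|\le1 .$$

So $\mathcal C$ is star-convex about every point of $K^{-1}\mathcal B$. $\square$
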